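\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Sym}{\mathbb{S}_{m,n}}
\newcommand{\Off}{\mathscr{D}_n^m}
\newcommand{\supp}{\operatorname{supp}}

\title{A short proof of the power cone characterization\\
of symmetric $H^+$-tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi and Zuluaga showed that the symmetric $H^+$-tensors are exactly the sums
of certain sparse $H^+$-tensors, and that they are described by a system of
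power cone constraints. Their proof depends on the Perron--Frobenius theory of
nonnegative tensors and on the equivalence between symmetric $H$-tensors and
generalized diagonally dominant tensors. We give a short proof that assumes
neither. Minimizing one polynomial produces both an eigenvalue and a positive
diagonal scaling, and the scaling solves the power cone system by an explicit
formula. The only tools are elementary calculus and the arithmetic--geometric
mean inequality. Odd orders, reducible tensors, singular tensors and zero
diagonal entries need no separate treatment. The conic formula for the minimum
$H$-eigenvalue of a symmetric $M$-tensor follows as well.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Fix integers $m\ge2$ and $n\ge1$, and let $[n]=\{1,\dots,n\}$. We write $\Sym$
for the space of \emph{symmetric} tensors of order $m$ and dimension $n$, that
is, real arrays $\cA=(a_{i_1\dots i_m})$, $i_1,\dots,i_m\in[n]$, that are
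unchanged when the indices are permuted. The entries $a_{j\dots j}$ form the
\emph{diagonal} of $\cA$, and $\cI$ is the tensor with ones on the diagonal and
zeros elsewhere. For $x\in\mathbb{C}^n$, put
\[
(\cA x^{m-1})_j=\sum_{i_2,\dots,i_m=1}^n a_{ji_2\dots i_m}x_{i_2}\cdots x_{i_m},
\qquad
\cA x^m=\sum_{j=1}^n x_j(\cA x^{m-1})_j,
\]
and $x^{[m-1]}=(x_1^{m-1},\dots,x_n^{m-1})$. If $\cA x^{m-1}=\lambda x^{[m-1]}$
for some $x\ne0$, then $\lambda\in\mathbb{C}$ is an \emph{eigenvalue} of $\cA$.
It is an \emph{$H$-eigenvalue} if $x$ can be taken real \citep{lim,qi05}. The
spectral radius $\rho(\cA)$ is the maximum of $|\lambda|$ over all eigenvalues.

We use the tensor classes of \citet{ding} and \citet{kannan}. A
\emph{$Z$-tensor} has nonpositive off-diagonal entries. Equivalently, it has
the form $s\cI-\cD$ with $s\ge0$ and $\cD$ entrywise nonnegative. It is an
\emph{$M$-tensor} if it has such a form with $s\ge\rho(\cD)$. The
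\emph{comparison tensor} $M(\cA)$ has diagonal entries $|a_{j\dots j}|$ and
off-diagonal entries $-|a_{i_1\dots i_m}|$. Finally, $\cA$ is an
\emph{$H$-tensor} if $M(\cA)$ is an $M$-tensor, and an \emph{$H^+$-tensor} if,
in addition, its diagonal is nonnegative.

The symmetric $H^+$-matrices are the sums of positive semidefinite matrices
supported on principal submatrices of size at most two \citep{boman}. They can
therefore be handled by second-order cone optimization
\citep[see, e.g.,][]{ahmadi}. \citet[Sec.~3]{shi} extended this to every order.
They proved that a symmetric tensor is an $H^+$-tensor precisely when it is a
sum of sparse $H^+$-tensors, and precisely when an explicit power cone system
is feasible.

Their proof imports four results. The first two are the Perron--Frobenius
theorem for nonnegative tensors \citep{yang} and a variational formula for the
spectral radius \citep[Thm.~2]{qi13}. The other two are a comparison theorem
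for $M$-tensors and the theorem that the symmetric $H$-tensors are the
generalized diagonally dominant ones \citep[Prop.~2.7, Thm.~4.9]{kannan}. The
proof then finds generators for the diagonally dominant cone, shows that $\rho$
is subadditive, deduces that the symmetric $H^+$-tensors form a convex cone,
and solves the scaling problem for one sparse tensor.

A second route is offered by the literature on polynomials with a simplex as
Newton polytope. If such a polynomial is nonnegative on the orthant and its
non-vertex coefficients are negative, then it is a sum of nonnegative
polynomials with one negative term each \citep[see, e.g.,][]{iliman,murray,wang}.
The shortest proof of this that we know is the separation argument of
\citet[Thm.~1.2]{averkov}, who also give a power cone formulation. That theorem
supplies neither an eigenvalue nor a diagonal scaling. To recover the full
characterization from it, one must still add the spectral and diagonal
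dominance results listed above.

Here we prove the whole characterization (Theorem~\ref{thm:main}) from the
definitions, without Perron--Frobenius theory, irreducibility, or convex
separation. The one step that needs an idea is Lemma~\ref{lem:key}. If the
polynomial of a symmetric $Z$-tensor is nonnegative on the orthant, then it
splits along the support of any of its zeros there. This gives an eigenvector
at once, and a positive scaling by induction. The rest consists of one explicit
formula, the arithmetic--geometric mean (AM--GM) inequality, and the triangle
inequality. In particular, the equivalence with generalized diagonal dominance
is proved along the way.

The contribution is the proof. The statements are known, and the devices we
combine have precedents. The perturbation in Lemma~\ref{lem:key} is a
homogeneous version of the one that \citet[Lem.~3.3]{cooper} use for
hypergraphs. Lemma~\ref{lem:rho} restates \citet[Thm.~2, Lem.~7]{qi13}; see
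also \citet{zhang} for the link between $M$-tensors and nonnegativity on the
orthant. The weights in~\eqref{eq:weights} are analogous to the weighted
incidence matrices of \citet{luman}. Sharing the diagonal coefficients among
the other monomials and applying the AM--GM inequality is a method used for
forms of even degree by \citet{fidalgo} and \citet[Thm.~2.3]{ghasemi}.

Section~\ref{sec:pre} sets up the notation. Section~\ref{sec:main} proves the
characterization and derives its power cone form. Section~\ref{sec:eig} treats
the minimum $H$-eigenvalue, and Section~\ref{sec:end} concludes.

\section{Preliminaries}
\label{sec:pre}

Inequalities between vectors are componentwise, $e_j$ is the $j$th unit vector,
$e$ is a vector of ones, and $\supp x=\{j:x_j\ne0\}$. For $\cB\in\Sym$, symmetry
gives
\begin{equation}
\label{eq:grad}
\nabla(\cB x^m)=m\,\cB x^{m-1}.
\end{equation}
We also set
\[
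\mu(\cB)=\min\Big\{\cB x^m : x\in\R^n_+,\ \sum_{j=1}^n x_j^m=1\Big\}.
\]
The minimum exists by compactness. By homogeneity, $\mu(\cB)\ge0$ if and only
if $\cB x^m\ge0$ on $\R^n_+$.

We index the entries of $\cA\in\Sym$ by exponent vectors. Thus
$a_\alpha=a_{i_1\dots i_m}$ whenever
$x_{i_1}\cdots x_{i_m}=x^\alpha:=\prod_jx_j^{\alpha_j}$. The off-diagonal
entries correspond to
\[
\Off=\{\alpha\in\mathbb{Z}^n_+ : \alpha_1+\dots+\alpha_n=m,\ |\supp\alpha|\ge2\}.
\]
(The nonzero entries of $\alpha$ are what \citet{shi} call the tight power.)
The number of index tuples with exponent vector $\alpha$ is the multinomial
coefficient $\binom m\alpha$. For $j\in\supp\alpha$, let $N_j^\alpha$ be the
number of these tuples that begin with $j$. Then
\begin{equation}
\label{eq:count}
N^\alpha_j=\binom{m-1}{\alpha-e_j}=\frac{\alpha_j}{m}\binom m\alpha,
\qquad\text{and we put}\qquad
c(\alpha)=\prod_{j\in\supp\alpha}(N_j^\alpha)^{\alpha_j}.
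\end{equation}

\begin{definition}
\label{def:gdd}
A tensor $\cA\in\Sym$ is \emph{generalized diagonally dominant} if there is a
vector $d>0$ with $M(\cA)d^{m-1}\ge0$. If its diagonal is also nonnegative, we
write $\cA\in GDD^+_{m,n}$.
\end{definition}

Dividing the $j$th inequality by $d_j^{m-1}$ gives the usual formulation, namely
that the tensor $(a_{i_1\dots i_m}d_{i_1}^{1-m}d_{i_2}\cdots d_{i_m})$ is
diagonally dominant. After equal terms are collected, it reads
\begin{equation}
\label{eq:gdd}
|a_{j\dots j}|\ \ge\sum_{\alpha\in\Off:\ \alpha_j>0}
N_j^\alpha\,|a_\alpha|\,\frac{d^\alpha}{d_j^m},\qquad j\in[n].
\end{equation}

\begin{definition}
For an exponent vector $\alpha$ of degree $m$, let $\mathbb{D}^\alpha_{m,n}$ be
the set of $\cA\in\Sym$ whose entries all vanish, except possibly $a_\alpha$ and
the $a_{j\dots j}$ with $j\in\supp\alpha$. The union of these sets is the set
$\mathbb{D}_{m,n}$ of \emph{sparse} tensors.
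\end{definition}

For $n\ge2$, the union is unchanged if it is restricted to $\alpha\in\Off$, as
in \citet{shi}. Lastly, we attach to $\cA\in\Sym$ the polynomial
\[
p_{\cA}(x)=\sum_{j=1}^n a_{j\dots j}\,x_j^m
-\sum_{\alpha\in\Off}\binom m\alpha|a_\alpha|\,x^\alpha .
\]
If the diagonal of $\cA$ is nonnegative, then $p_{\cA}(x)=M(\cA)x^m$.

\section{Characterization of symmetric $H^+$-tensors}
\label{sec:main}

We begin with two lemmas on $Z$-tensors.

\begin{lemma}
\label{lem:key}
Let $\cB\in\Sym$ be a $Z$-tensor and let $\mu=\mu(\cB)$. Then $\mu$ is an
$H$-eigenvalue of $\cB$, and $\cB d^{m-1}\ge\mu\,d^{[m-1]}$ for some $d>0$.
\end{lemma}

\begin{proof}
We use induction on $n$. Replacing $\cB$ by $\cB-\mu\cI$, we may assume that
$\mu=0$. Then $f(x)=\cB x^m$ is nonnegative on $\R^n_+$ and vanishes at some
nonzero $z\ge0$. By~\eqref{eq:grad}, it suffices to show that $\nabla f(z)=0$
and that $\nabla f(d)\ge0$ for some $d>0$. If $z>0$, as is the case when $n=1$,
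then $z$ is an interior minimizer of $f$, so $\nabla f(z)=0$ and we take $d=z$.

Otherwise, let $S=\supp z$ and $T=[n]\setminus S$, and write
\[
f(x)=f_S(x_S)+f_T(x_T)-g(x_S,x_T),
\]
where $-g$ collects the terms that involve variables from both sets. The
polynomial $g$ has nonnegative coefficients and degree at most $m-1$ in $x_T$.
Since $f_S(z_S)=f(z)=0$, we have
\[
0\le f(z_S,te)\le t^mf_T(e)-t^{m-1}g(z_S,e)\qquad\text{for }0<t\le1.
\]
Dividing by $t^{m-1}$ and letting $t\to0$ gives $g(z_S,e)\le0$. As $(z_S,e)>0$,
all coefficients of $g$ vanish. Hence $f=f_S+f_T$.

Now $\nabla f_S(z_S)=0$, because $z_S$ is an interior minimizer of $f_S$ on its
orthant, and $\nabla f_T(0)=0$, because $m\ge2$. Thus $\nabla f(z)=0$. Moreover,
$f_T$ is the polynomial of a symmetric $Z$-tensor of smaller dimension, and it
is nonnegative on its orthant. By induction, $\nabla f_T(y)\ge0$ for some $y>0$.
Take $d=(z_S,y)$.
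\end{proof}

\begin{lemma}
\label{lem:rho}
If $\cB=s\cI-\cD\in\Sym$ with $\cD$ nonnegative, then $\rho(\cD)=s-\mu(\cB)$. In
particular, a symmetric $Z$-tensor $\cB$ is an $M$-tensor if and only if
$\mu(\cB)\ge0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:key}, $s-\mu(\cB)$ is an eigenvalue of $\cD$. Let $\lambda$ be
any eigenvalue of $\cD$. Scale its eigenvector $w\in\mathbb{C}^n$ so that
$x_j=|w_j|$ satisfies $\sum_jx_j^m=1$. The triangle inequality gives
\[
|\lambda|=\sum_{j=1}^n x_j\,|(\cD w^{m-1})_j|\le\cD x^m=s-\cB x^m\le s-\mu(\cB).
\qedhere
\]
\end{proof}

We can now prove the main theorem. The equivalence of (i)--(iv) is the
characterization of \citet{shi}, and condition~(v) serves to connect them.

\begin{theorem}
\label{thm:main}
For $\cA\in\Sym$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\cA$ is an $H^+$-tensor.
\item $\cA\in GDD^+_{m,n}$.
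\item There are numbers $b_j^\alpha\ge0$, for $\alpha\in\Off$ and
$j\in\supp\alpha$, such that
\begin{align}
\prod_{j\in\supp\alpha}(b_j^\alpha)^{\alpha_j}&\ge c(\alpha)\,|a_\alpha|^m
&&\text{for all }\alpha\in\Off,\label{eq:prod}\\
\sum_{\alpha\in\Off:\ \alpha_j>0}b_j^\alpha&\le a_{j\dots j}
&&\text{for all }j\in[n].\label{eq:sum}
\end{align}
\item $\cA$ is a finite sum of tensors in $\mathbb{D}_{m,n}\cap GDD^+_{m,n}$.
\item $p_{\cA}(x)\ge0$ for all $x\in\R^n_+$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each condition forces the diagonal of $\cA$ to be nonnegative; for~(v), take
$x=e_j$. So we may assume that it is. Then (v) says that $\mu(M(\cA))\ge0$.
Applied to $M(\cA)$, Lemma~\ref{lem:rho} gives (i)$\Leftrightarrow$(v), and
Lemma~\ref{lem:key} gives (v)$\Rightarrow$(ii).

\smallskip\noindent
(ii)$\Rightarrow$(iii). With $d$ as in Definition~\ref{def:gdd}, set
\begin{equation}
\label{eq:weights}
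b_j^\alpha=N_j^\alpha\,|a_\alpha|\,\frac{d^\alpha}{d_j^m}.
\end{equation}
Then \eqref{eq:sum} is \eqref{eq:gdd}. Also, \eqref{eq:prod} holds with
equality, since $\prod_j(d^\alpha/d_j^m)^{\alpha_j}=1$.

\smallskip\noindent
(iii)$\Rightarrow$(v). Let $x\ge0$ and $\alpha\in\Off$. By \eqref{eq:count}, the
AM--GM inequality with weights $\alpha_j/m$, and~\eqref{eq:prod},
\begin{equation}
\label{eq:amgm}
\sum_j b_j^\alpha x_j^m
=\binom m\alpha\sum_j\frac{\alpha_j}{m}\,\frac{b_j^\alpha x_j^m}{N_j^\alpha}
\ge\binom m\alpha\prod_j
\Big(\frac{b_j^\alpha x_j^m}{N_j^\alpha}\Big)^{\alpha_j/m}
\ge\binom m\alpha|a_\alpha|\,x^\alpha,
\end{equation}
where $j$ runs over $\supp\alpha$. Summing over $\alpha$ and
using~\eqref{eq:sum} gives $p_{\cA}(x)\ge0$. Hence (i), (ii), (iii) and (v) are
equivalent for every symmetric tensor.

\smallskip\noindent
(iii)$\Rightarrow$(iv). For $\alpha\in\Off$, let
$\cB^\alpha\in\mathbb{D}^\alpha_{m,n}$ have off-diagonal entry $a_\alpha$ and
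diagonal entries $b_j^\alpha$. By~\eqref{eq:amgm}, $\cB^\alpha$ satisfies~(v),
and therefore~(ii). By~\eqref{eq:sum}, the remainder
$\cA-\sum_\alpha\cB^\alpha$ is diagonal and nonnegative. Its $n$ diagonal
entries, taken one at a time, give $n$ further tensors in
$\mathbb{D}_{m,n}\cap GDD^+_{m,n}$.

\smallskip\noindent
(iv)$\Rightarrow$(v). Let $\cA=\sum_k\cB_k$ with $\cB_k\in GDD^+_{m,n}$. Each
$\cB_k$ satisfies~(v). The triangle inequality, applied to the off-diagonal
entries, gives $p_{\cA}\ge\sum_kp_{\cB_k}\ge0$ on $\R^n_+$.
\end{proof}

Two intermediate results of the original proof are now consequences.

\begin{corollary}
\label{cor:sparse}
The set $GDD^+_{m,n}$ is a convex cone. For $\alpha\in\Off$, a tensor
$\cA\in\mathbb{D}^\alpha_{m,n}$ belongs to it if and only if its diagonal is
nonnegative and
$\prod_{j\in\supp\alpha}a_{j\dots j}^{\alpha_j}\ge c(\alpha)|a_\alpha|^m$.
\end{corollary}

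\begin{proof}
Nonnegative multiples preserve~(v). So do sums, since the proof of
(iv)$\Rightarrow$(v) did not use sparsity. For the second claim, necessity
follows from~(iii), because $0\le b_j^\alpha\le a_{j\dots j}$. For sufficiency,
take $b_j^\alpha=a_{j\dots j}$ and $b_j^\beta=0$ for $\beta\ne\alpha$.
\end{proof}

\begin{example}
\citet[Sec.~3]{shi} consider the tensor $\cA\in\mathbb{S}_{4,2}$ with
\[
a_{1111}=4,\quad a_{1112}=-2,\quad a_{1122}=-1,\quad
a_{1222}=64/3,\quad a_{2222}=1000,
\]
and decompose it with a different scaling for each sparse summand.
Formula~\eqref{eq:weights} needs only one. Take $d=(6,1)$, a multiple of the
scaling with which they verify diagonal dominance. For $\alpha=(3,1)$, $(2,2)$
and $(1,3)$, we obtain
\[
(b_1^\alpha,b_2^\alpha)=(1,\,432),\quad(1/12,\,108),\quad(8/81,\,384),
\]
respectively. Equality holds in~\eqref{eq:prod}, and \eqref{eq:sum} reads
$1+\frac1{12}+\frac8{81}\le4$ and $924\le1000$.
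\end{example}

\subsection{Recognizing symmetric $H^+$-tensors by power cone optimization}

For $0<\theta<1$, the three-dimensional \emph{power cone} is
\[
\mathbb{K}_\theta=\{(u,v,w)\in\R_+^2\times\R : u^\theta v^{1-\theta}\ge|w|\}.
\]
As in \citet[Sec.~3.1]{shi}, we express \eqref{eq:prod} through these cones by
the standard splitting of a geometric mean \citep[Sec.~4.1.2]{chares}.

\begin{corollary}
\label{cor:cone}
Let $q=\binom{n+m-1}{m}-n$. A tensor $\cA\in\Sym$ is an $H^+$-tensor if and only
if an explicit system of $n$ linear inequalities and $(m-1)q$ power cone
constraints, in at most $(2m-2)q$ variables, is feasible. For fixed $m$, the
size of the system is polynomial in $n$.
\end{corollary}

\begin{proof}
We have $|\Off|=q$. Fix $\alpha\in\Off$ and write
$x^\alpha=x_{i_1}\cdots x_{i_m}$. Set $v_1=c(\alpha)^{1/m}a_\alpha$ and
$v_m=b^\alpha_{i_m}$, introduce variables $v_2,\dots,v_{m-1}$, and impose
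\begin{equation}
\label{eq:chain}
(b^\alpha_{i_k},v_{k+1},v_k)\in\mathbb{K}_{\theta_k},\qquad
\theta_k=\frac1{m-k+1},\qquad k\in[m-1].
\end{equation}
These constraints include $b_j^\alpha\ge0$. Let $G_k$ be the geometric mean of
$b^\alpha_{i_k},\dots,b^\alpha_{i_m}$, so that
$G_k=(b^\alpha_{i_k})^{\theta_k}G_{k+1}^{1-\theta_k}$. By downward induction,
\eqref{eq:chain} implies $|v_k|\le G_k$, and for $k=1$ this is~\eqref{eq:prod}.
Conversely, if nonnegative $b_j^\alpha$ satisfy \eqref{eq:prod}, then the choice
$v_k=G_k$ for $k\ge2$ satisfies~\eqref{eq:chain}. So \eqref{eq:sum}, together
with \eqref{eq:chain} for all $\alpha\in\Off$, is feasible exactly when
Theorem~\ref{thm:main}(iii) holds.
\end{proof}

This is the system to which \citet{shi} apply polynomial-time interior point
methods.

\section{Minimum $H$-eigenvalue of symmetric $M$-tensors}
\label{sec:eig}

Let $\mathbb{F}(\cA)$ be the set of nonnegative solutions
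of~\eqref{eq:prod}--\eqref{eq:sum}. The eigenvalue formula of
\citet[Sec.~4]{shi} also follows without further spectral theory.

\begin{corollary}
\label{cor:eig}
Every $Z$-tensor $\cA\in\Sym$, and in particular every symmetric $M$-tensor, has
a minimum $H$-eigenvalue. It is given by
\[
\lambda_{\min}(\cA)=\mu(\cA)
=\max\{\lambda\in\R:\mathbb{F}(\cA-\lambda\cI)\ne\emptyset\}.
\]
\end{corollary}

\begin{proof}
Write $\cA=s\cI-\cD$ with $\cD$ nonnegative. By Lemma~\ref{lem:key}, $\mu(\cA)$
is an $H$-eigenvalue of $\cA$. By Lemma~\ref{lem:rho}, every $H$-eigenvalue
$\lambda$ satisfies $s-\lambda\le\rho(\cD)=s-\mu(\cA)$. This proves the first
equality. For $\lambda\in\R$, the polynomial
$p_{\cA-\lambda\cI}(x)=\cA x^m-\lambda\sum_jx_j^m$ is nonnegative on $\R^n_+$
exactly when $\lambda\le\mu(\cA)$. The second equality now follows from
(iii)$\Leftrightarrow$(v) in Theorem~\ref{thm:main}.
\end{proof}

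\section{Conclusions}
\label{sec:end}

The spectral, diagonal dominance, sparse and power cone descriptions of
symmetric $H^+$-tensors all express the nonnegativity of $p_{\cA}$ on the
orthant. Lemma~\ref{lem:key} turns this nonnegativity into a positive scaling.
The individual terms of the resulting dominance inequalities solve the power
cone system, and the AM--GM inequality leads back to nonnegativity. This proves
the characterization of Shi and Zuluaga in full, with no appeal to earlier
results on tensors.

\end{document}
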